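# Curiosity is Computation: Exponential Learning and Undecidable Regret in Active Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026a) propose *sufficient curiosity*, a lower bound on the weight of information gain, as the common source of consistent learning and low regret in active inference (AIF). We ask whether the long-run behavior of a sufficiently curious agent can be predicted on their simplest model, a finite table of Gaussian means. The agent always learns exponentially fast. With $m$ false hypotheses and nearly equal query energies, its exponent lies between about $\Gamma/m$ and Chernoff's optimum $\Gamma$. We prove that no algorithm can narrow this interval in general. It is undecidable whether the agent learns almost optimally with zero regret, or learns $m$ times more slowly with linear regret. This holds with scalar observations, a uniform prior, a quadratic energy and a table of fixed size, for all sufficiently curious schedules at once. It also holds for plain maximization of expected information gain. A curiosity coefficient that diverges subexponentially, in contrast, gives consistency and sublinear regret on every identifiable table.

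## 1 Introduction

An agent that learns while it acts must decide what information is worth. Active inference scores each query by its information gain, multiplied by a *curiosity* coefficient, minus its expected energy (Friston et al., 2017; Li et al., 2026b). Li et al. (2026a) bound the posterior error and the regret of this rule when the coefficient exceeds an explicit threshold. They illustrate the learning bound on a *discrete sandbox*, which has finitely many hypotheses and queries, Gaussian observations and a quadratic energy. They also note that their guarantees may be conservative.

The sandbox looks simple enough for an exact theory. The best learning rate available to any policy is the value of a linear program (Chernoff, 1959), and the agent does not plan ahead. This suggests the following question.

> Given the table of means and the true hypothesis, can we work out *how fast* a sufficiently curious agent learns, and *whether* it has sublinear regret?

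We answer it with three results.

First, sufficient curiosity gives **exponential posterior consistency** (Theorem 5.1). The exponent is at least $\Gamma/(m\Lambda)$, where $\Gamma$ is the optimal exponent, $m$ is the number of false hypotheses, and $\Lambda$ is the ratio of the largest to the smallest expected energy.

Second, **the factor $m$ is sharp, and no algorithm can tell when it is lost** (Theorem 6.1). We build tables on which the agent's posterior executes a counter machine. If the machine runs forever, the agent has zero regret and an almost optimal exponent. If it halts, the agent has linear regret and an exponent close to $\Gamma/m$. This is the main result.

Third, **moderate curiosity** avoids the linear regret (Proposition 7.1). Any nondecreasing schedule that diverges subexponentially gives consistency and sublinear regret.

## 2 Preliminaries

### 2.1 Bayesian Experimental Design

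Let $\mathcal S$ and $\mathcal X$ be finite sets of hypotheses and queries, and let $(\mu_{s,x})$ be a table of means. Under the true hypothesis $s^*$, the query $x_t$ returns
$$y_t=\mu_{s^*,x_t}+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\ \text{independently}.$$
We call the $m=|\mathcal S|-1\ge1$ false hypotheses *rivals*. The prior $q_0$ has full support, and $q_t$ is the posterior after $t$ observations. We write $I_t(x)$ for the mutual information between $s\sim q_t$ and the outcome of $x$. Define
$$A_{xs}=\tfrac12(\mu_{s,x}-\mu_{s^*,x})^2,\qquad \Gamma=\max_{\pi}\min_{s\ne s^*}\sum_x\pi(x)A_{xs},$$
where $\pi$ ranges over distributions on $\mathcal X$. The table is *identifiable* if every rival $s$ has $A_{xs}>0$ for some $x$, or equivalently if $\Gamma>0$.

The standard design rule maximizes $I_t$ (Lindley, 1956). For regular continuous parameters, this rule has an asymptotic optimality theory (Paninski, 2005; Kujala, 2016). For finitely many hypotheses, optimal rates are attained by other rules (Chernoff, 1959; Naghshvar & Javidi, 2013; Kartik et al., 2019), and information gain is known to be inefficient on some noisy identification problems (Golovin et al., 2010). To our knowledge, it has not been asked whether its exponent can be computed.

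### 2.2 Counter Machines

A two-counter machine has finitely many instructions, including a halting instruction $\mathsf H$. Every other instruction has either one successor, or two successors chosen by testing whether a counter is zero. Each transition $i\to j$ changes the counters by fixed amounts $\delta_1,\delta_2\in\{-1,0,1\}$ and keeps them nonnegative. By inserting idle instructions, we may assume that the successors of $i$ differ from each other and from $i$.

We use one external result: *there is a two-counter machine $U$ for which it is undecidable, given $n$, whether $U$ halts from the counters $(n,0)$* (Minsky, 1967). Fix such a $U$.

Machine simulation has given undecidability results for piecewise-constant flows (Asarin et al., 1995), constrained random walks (Gamarnik, 2007) and continuous-time replicator dynamics (Andrade et al., 2022). Baeumer & Kresin (2026) protect a computation in a Hawkes process from noise by running it at a geometrically growing scale, a device that we also use. Hanneke & Yang (2023) show that the learnability of an infinite bandit class can be independent of the usual axioms of set theory. Our classes are finite and easy to learn, and the undecidable question concerns one standard learner.

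## 3 Sufficient Curiosity Makes the Agent Nearly Greedy

Let $h\ge0$ be an energy function with finite expectations $\ell_s(x)=\mathbb E\,h(\mu_{s,x}+\xi)$. Let $\ell_-$ and $\ell_+$ be the smallest and largest of these numbers, and put $\bar\ell_t(x)=\sum_sq_t(s)\ell_s(x)$. The AIF policy is
$$x_{t+1}\in\arg\max_x\{\beta_{t+1}I_t(x)-\bar\ell_t(x)\},\tag{1}$$
with arbitrary tie-breaking. The *sufficient curiosity* condition of Li et al. (2026a) is
$$\beta_{t+1}\ge\min_x\bar\ell_t(x)/I_t(x)\quad\text{for all }t,\tag{2}$$
where $\beta_{t+1}$ may depend on the history.

Call a policy **$\Lambda$-greedy** if $I_t(x_{t+1})\ge\max_xI_t(x)/\Lambda$ for all $t$. Plain information maximization is $1$-greedy.

**Lemma 3.1.** *If $\ell_->0$, every policy satisfying (1) and (2) is $\Lambda$-greedy with $\Lambda=\ell_+/\ell_-$.*

*Proof.* By (2), the maximum in (1) is nonnegative, so the chosen query $x$ has $\beta I_t(x)\ge\ell_-$. Any other query $x'$ then satisfies $\beta I_t(x')\le\beta I_t(x)+\ell_+-\ell_-\le\Lambda\beta I_t(x)$. ∎

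## 4 Performance Evaluation in Learning and Optimization

Unless stated otherwise, probabilities are taken under $s^*$.

**Definition 4.1 (Learning Exponents).** Let $w_t=1-q_t(s^*)$ be the posterior error mass. The exponents $\underline\rho$ and $\overline\rho$ are the lower and upper limits of $t^{-1}\log(1/w_t)$.

**Definition 4.2 (Cumulative Regret).** The regret is $R_T=\sum_{t\le T}\big(\ell_{s^*}(x_t)-\min_x\ell_{s^*}(x)\big)$. The agent has *no regret* if $R_T=o(T)$.

## 5 Self-Consistent Learning at an Exponential Rate

We begin with what can be guaranteed on every table.

**Theorem 5.1 (Exponential Consistency in AIF).** *Assume:*

- *(i) **Identifiability.** $\Gamma>0$.*
- *(ii) **Sufficient curiosity.** The policy satisfies (1) and (2) with $\ell_->0$ and $\Lambda=\ell_+/\ell_-$, or more generally is $\Lambda$-greedy.*

*Then, almost surely,*
$$\frac{\Gamma}{m\Lambda}\le\underline\rho\le\overline\rho\le\Gamma.\tag{3}$$

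*Proof.* See Appendix A. ∎

### 5.1 Interpretation of Assumptions

Condition (i) is necessary for consistency under any policy. The requirement $\ell_->0$ holds whenever $h$ is not zero almost everywhere, because Gaussian noise has full support. Unlike Theorem 5.1 of Li et al. (2026a), this result does not need the energy to distinguish the hypotheses.

### 5.2 Interpretation of Convergence Rate

The bound of Li et al. is proportional to $T^{-1}\max_{t\le T}\beta_t$, whereas (3) is exponential and does not involve the schedule. This difference matters. Lemma A.1 and (2) give $\beta_{t+1}\ge\ell_-/(w_t\max A)$, so sufficient curiosity forces $\beta_t$ to grow exponentially on a sandbox.

## 6 No-Regret Optimization Is Undecidable

Both ends of (3) can be computed by linear programming. The position of the agent between them cannot be computed at all.

**Theorem 6.1 (Undecidability in AIF).** *Fix a rational $\varepsilon\in(0,1/2)$. There are finite sets $\mathcal S\ni s^*$ and $\mathcal X$, and an algorithm that maps each $n\in\mathbb N$ to an identifiable table, with the following properties.*

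- *(i) **Explicit model.** Every mean has the form $j\pm\sqrt k$ with integers $j,k$. The prior is uniform and $h(y)=y^2$.*
- *(ii) **Nearly equal energies.** $\Lambda=\ell_+/\ell_-\le1+\varepsilon$.*
- *(iii) **Dichotomy.** For every $\Lambda$-greedy policy, the following holds with probability at least $1-\varepsilon$.*
  - *If $U$ does not halt from $(n,0)$, then $R_T=0$ for all $T$, and $\underline\rho\ge(1-\varepsilon)\Gamma$.*
  - *If $U$ halts from $(n,0)$, then $\liminf R_T/T\ge(1-\varepsilon)\Delta$ and $\overline\rho\le(1+\varepsilon)\Gamma/m$. Here $\Delta>0$ is the largest one-step regret.*

*In particular, (iii) covers every sufficiently curious AIF agent, as well as plain information maximization.*

*Proof.* See Appendix B. ∎

### 6.1 Interpretation of Assumptions

The model is well specified, and inference is exact. The size of the table depends only on $\varepsilon$, so the difficulty does not come from a growing hypothesis class. No choice of schedule above the threshold (2) avoids it.

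### 6.2 Interpretation of the Construction

Once $w_t$ is small, the agent queries against its most probable rivals. We store the memory of the machine in the log-odds between rivals, so the identity of the leading rival determines the next update to that memory.

Greediness is the main obstacle. Suppose a rival $s'$ takes the lead from $s$, and the agent switches to the query $x'$ that is most informative about $s'$. Then $s'$ pulls further ahead only if
$$\max_xA_{xs'}=A_{x's'}<A_{x's}\le\max_xA_{xs}.$$
Changes of lead of this kind cannot form a cycle, but a program needs loops.

We remove the obstacle by splitting each rival into two *twins*. A *probe* is unusually informative about one twin and correspondingly less informative about the other. The agent always probes the more probable twin, so it alternates between the two probes and the advantage cancels. The advantage therefore controls which query is chosen without affecting the long-run drift, which we are free to program. When noise makes the twins almost equally probable, a *neutral* query separates them without changing the memory. If the machine halts, a large group of *decoy* rivals takes the lead, and the agent pursues them one at a time.

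### 6.3 Practical Usability and Implications

- **No complete test for no regret.** The non-halting inputs of $U$ are not recursively enumerable. Hence every sound, algorithmically verifiable condition for having no regret with probability at least $1/2$ misses some table on which the regret is zero with probability at least $1-\varepsilon$.
- **No sharper computable rate.** Let $f$ be a computable rational function of the table with $\mathbb P(\underline\rho\ge f)\ge1/2$. Then $f\le(1+\varepsilon)\Gamma/m$ on some non-halting table, where the true exponent is at least $(1-\varepsilon)\Gamma$ with high probability. Otherwise, comparing $f$ with $(1+\varepsilon)\Gamma/m$ would decide halting.
- **No certificate from simulation.** In the construction, the agent incurs no regret until the simulated machine halts.

## 7 No-Regret Optimization with Moderate Curiosity

The linear regret above requires a very large coefficient. Slower growth avoids it, in the spirit of the slowly diverging bias of Kumar & Becker (1982).

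**Proposition 7.1 (Moderate Curiosity).** *Let the table be identifiable, and let $\beta_t>0$ be deterministic, nondecreasing and unbounded. Under (1), almost surely, $w_t\to0$ and $R_T=O(\log\beta_T)$.*

*Proof.* See Appendix C. ∎

Thus $\log\beta_t=o(t)$ gives consistency and no regret together, and $\beta_t=t$ gives logarithmic regret. This complements Kandemir & Çelikok (2026), who show that an information bonus of constant weight can cause linear regret in tabular reinforcement learning.

## 8 Conclusion and Limitation

On a finite Gaussian table, sufficient curiosity guarantees exponential learning within a factor $m\Lambda$ of the optimum. Whether the factor $m$ is lost, and whether the regret is zero or linear, are undecidable.

This is a worst-case result. The tables are large, the signal-to-noise ratio is high, and the entries satisfy exact relations. We do not claim that the behavior survives perturbation of the table. The computation takes place among rivals of very small posterior mass, although it determines the agent's queries. Small tables, generic tables and the Gaussian process setting remain open.

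## Impact Statement

This work is theoretical. It shows that good behavior over a long test run need not persist, which bears on how information-seeking agents are validated.

## A Proof of Theorem 5.1

For a rival $s$, define
$$L_s(t)=\log\frac{q_t(s^*)}{q_t(s)},\qquad u_t(s)=\frac{q_t(s)}{w_t},\qquad G_s(t)=\sum_{i\le t}A_{x_is}.$$
Then $u_t(s)\propto e^{-L_s(t)}$ and $w_t/(1-w_t)=\sum_se^{-L_s(t)}$. By Bayes' rule,
$$L_s(t)-L_s(t-1)=A_{x_ts}-(\mu_{s,x_t}-\mu_{s^*,x_t})\xi_t.\tag{4}$$

**Lemma A.1.** $\;0\le w_t\sum_su_t(s)A_{xs}-I_t(x)\le w_t^2\exp(2\max_sA_{xs})$.

*Proof.* Let $p_s$ be the outcome law of $x$ under $s$, and let $\bar p=\sum_sq_t(s)p_s$. Then
$$I_t(x)=\sum_sq_t(s)\,\mathrm{KL}(p_s\|p_{s^*})-\mathrm{KL}(\bar p\|p_{s^*}),$$
and $\mathrm{KL}(p_s\|p_{s^*})=A_{xs}$. By convexity, the last term is at most $\chi^2(\bar p\|p_{s^*})\le w_t^2\max_s\chi^2(p_s\|p_{s^*})$. Finally, $\chi^2(p_s\|p_{s^*})=e^{2A_{xs}}-1$. ∎

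**Lemma A.2.** *Under any policy, $I_t(x_{t+1})\to0$ almost surely. On an identifiable table, $w_t\to0$ almost surely on the event that $\max_xI_t(x)\to0$.*

*Proof.* If $s$ is drawn from the prior, entropy telescopes and gives $\sum_t\mathbb E I_t(x_{t+1})\le H(q_0)$, as in Li et al. (2026a). The first claim follows, and it transfers to $s^*$ because $q_0(s^*)>0$.

Under $s^*$, each $e^{-L_s(t)}$ is a nonnegative martingale. Hence $q_t$ converges to some $q_\infty$ with $q_\infty(s^*)>0$. If $\max_xI_t(x)\to0$, then by continuity every query has zero information under $q_\infty$. All hypotheses in its support therefore have the same means as $s^*$, and identifiability gives $q_\infty(s^*)=1$. ∎

*Proof of Theorem 5.1.* Greediness and Lemma A.2 give $w_t\to0$. By (4) and the martingale strong law,
$$E_T:=\max_{s,\;t\le T}|L_s(t)-G_s(t)|=o(T).$$
Thus $\log(1/w_T)=g_T+o(T)$, where $g_T=\min_sG_s(T)$. The definition of $\Gamma$ gives $g_T\le\Gamma T$, which proves the upper bound.

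Averaging over an optimal $\pi$ shows that $\max_x\sum_su_t(s)A_{xs}\ge\Gamma$. Greediness and Lemma A.1 then yield
$$\sum_s\sum_{t<T}u_t(s)A_{x_{t+1}s}\ge\Gamma T/\Lambda-o(T).$$
Fix $s$. For $t<T$ we have $\min_{s'}L_{s'}(t)\le g_T+E_T$. Hence $u_t(s)\le1/T$ once $G_s(t)\ge g_T+2E_T+\log T$. The rounds before that point contribute at most $g_T+2E_T+\log T+\max A$ to the inner sum, and the remaining rounds contribute at most $\max A$. Summing over $s$ gives $mg_T\ge\Gamma T/\Lambda-o(T)$. ∎

## B Proof of Theorem 6.1

### B.1 A Machine That Reads Only Signs

We first simulate $U$ by a vector $z\in\mathbb Z^d$. At each step, the vector moves by an amount $v_\sigma$ that depends only on a sign pattern $\sigma\in\{\pm1\}^d$.

**Coordinates.** There is a *bucket* $(i,r)$ for each instruction $i$ and each register $r\in\{0,1,2\}$. Register 0 stores a unit $X$. Register $r\in\{1,2\}$ stores $2^{c_r}X$, where $c_r$ is the value of counter $r$. If instruction $i$ tests counter $r$, it also has a *gauge* coordinate that always equals $2z_{i,r}-3z_{i,0}$. One *dummy* coordinate always equals zero. It therefore suffices to specify states and moves on the buckets.

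**Moves.** Let $P$ be the set of buckets on which $\sigma$ is positive. For a transition $i\to j$ and a register $r$, put
$$F=\{(j,r'):r'<r\}\cup\{(i,r'):r'\ge r\},\qquad g=16\cdot2^{\delta_r},$$
with $\delta_0=0$. There are three kinds of move.

- *Prime.* If $P=F$, bucket $(j,r)$ moves by $+1$. When $r=0$ and $i$ is a test, the sign of the gauge selects the transition, with a negative sign meaning that the counter is zero.
- *Pour.* If $P=F\cup\{(j,r)\}$, bucket $(i,r)$ moves by $-1$ and bucket $(j,r)$ moves by $+g$.
- *Halt.* If $P$ consists of the three buckets of $\mathsf H$, they all move by $+1$. We call such a pattern *halting*.

In each case, the other buckets in $P$ stay fixed and the other buckets outside $P$ move by $-1$. All remaining patterns have $v_\sigma=0$. These rules are unambiguous: since $i\ne j$, the set $P$ determines $(i,j,r)$, except for a prime with $r=0$, where it determines $i$.

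**Runs.** The state $z^{n,N}$ has $(N,2^nN,N)$ in the buckets of the initial instruction and $-N$ in all other buckets. A *run* from $z^{n,N}$ is a finite or infinite sequence $z(\tau+1)=z(\tau)+v_{\sigma(\tau)}$ in which $\sigma(\tau)$ agrees in sign with every coordinate of $z(\tau)$ of absolute value above $(N+\tau)^{3/5}$. The other signs are arbitrary.

**Lemma B.1.** *Suppose $8\cdot2^{3n/5}N^{-2/5}\le10^{-4}$. If $U$ does not halt from $(n,0)$, no run uses a halting pattern. If it halts, there is a finite $\tau^*$ such that every run uses only halting patterns from step $\tau^*$ on.*

*Proof.* Every finite run extends to an infinite one, so consider infinite runs. Put
$$X_k=16^kN,\qquad\Theta_k=32^k2^nN,\qquad E_k=\Theta_{k+1}^{3/5}.$$
Then $E_{k+1}=8E_k$ and $E_k/X_k\le10^{-4}2^{-k}$.

We show that the $k$th transition $i\to j$ of $U$, counted from $k=0$, is executed by three *transfers*. Transfer $r$ empties the source $\alpha=(i,r)$ into the target $\omega=(j,r)$. The *nominal* content of register $r$ is $2^{c_r}X_k$ before its transfer, with $c_0=0$, and is multiplied by $g$ in the transfer. Since $c_r\le n+k$, the nominal content before the transfer lies in $[X_k,\Theta_k]$.

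We maintain three invariants.

- (a) When a transfer begins, the buckets in $F$ are within 3% of their nominal contents.
- (b) At that time every other bucket is at most $-5E_k$, except the preceding source, which is at most $E_k$.
- (c) When transition $k$ begins, $N+\tau\le\Theta_k$.

They hold initially. Write $E=E_k$, and let $\zeta$ be the initial content of the source. As long as $N+\tau\le\Theta_{k+1}$, all signs outside $[-E,E]$ are read correctly, and the transfer has four stages.

1. *Until the preceding source is below $-E$.* Only the preceding pour or the present prime can occur. Both lower that bucket by one, so the stage lasts at most $3E$ steps. The target $\omega$ belongs to a different register, so it starts at most $-5E$ and stays below $-E$. The preceding target gains at most $96E$. This stage is empty in the first transfer.
2. *Until $z_\omega\ge-E$.* Only the prime occurs. No bucket ever falls by more than one per step, so the length of this stage is at most the value of $N+\tau$ at its start. At its end, $|z_\omega|\le E$.
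3. *Until $z_\omega>E$.* Either the prime or the pour occurs. Both raise $z_\omega$, so the stage lasts at most $3E$ steps.
4. *Until $z_\alpha\le E$.* Only the pour occurs, for between $\zeta-4E$ and $\zeta$ steps. At its end, $0\le z_\alpha\le E$.

The gauge is consulted only in stages 1–3 of transfer 0, when the buckets of $i$ are within 4% of nominal. It is then below $-X_k/2$ if the tested counter is zero, and above $X_k/2$ otherwise. So the correct transition is selected.

We now verify the invariants. The quantity $z_\omega+gz_\alpha$ is unchanged by a pour and rises by one in a prime. Hence the transfer ends with $|z_\omega-g\zeta|\le36E$. Together with stage 1, each register acquires an additive error of at most $132E_k$ during transition $k$. Multiplication by $g$ preserves relative errors, so the total relative error is at most $\sum_k132E_k/X_k<0.03$. This proves (a).

In stage 4, every bucket outside $F\cup\{\omega\}$ starts negative and falls by at least $X_k/2\ge5E_{k+1}$. This proves (b).

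A transfer takes the clock $\theta=N+\tau$ to at most $2(\theta+3E)+3E+\zeta\le2\theta+2\Theta_k$. After three transfers, the clock is at most $22\Theta_k<\Theta_{k+1}$. This proves (c), and shows that the condition $N+\tau\le\Theta_{k+1}$ holds throughout the transition.

A halting pattern therefore occurs only if $U$ reaches $\mathsf H$. If it does so after $k$ transitions, stage 1 takes place with the halt move in place of the prime. After that, every bucket exceeds the tolerance $(N+\tau)^{3/5}$ in absolute value and moves away from zero at unit speed, while the tolerance grows more slowly. So we may take $\tau^*=\Theta_{k+1}$. ∎

### B.2 The Table

Put
$$\gamma=\varepsilon/20,\quad K=\lceil2^{d+1}/\gamma\rceil,\quad m=2^{d+1}+K,\quad p=\gamma/K,\quad D=18m.$$
Fix a rational $\eta\in(0,1]$ with $\eta\|v_\sigma\|_1\le1$ for all $\sigma$. Constants in $O(\cdot)$ depend only on $U$ and $\varepsilon$.

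Given $n$, we choose large integers $N,B,\lambda,M$, in that order. Every requirement on them below follows from an explicit inequality, so the choices are computable. We take $N$ to satisfy Lemma B.1 and write $Z=\|z^{n,N}\|_1=O(2^nN)$. We also require $\gamma B\ge Z+4N+D+7$ and $\lambda\ge3B$.

The rivals are the *twins* $(\sigma,b)\in\{\pm1\}^d\times\{\pm1\}$ and the *decoys* $k\in\{1,\dots,K\}$. The following table lists the queries and defines numbers $a_{xs}$.

| Query $x$ | Twin $s=(\sigma,b)$ | Decoy $s=k$ |
|---|---|---|
| probe $(\sigma',b')$ | $B-\eta\langle\sigma,v_{\sigma'}\rangle+Dbb'\,\mathbb 1\{\sigma=\sigma'\}$ | $B-3+k/K$ if $\sigma'$ is halting; $B+1+k/K$ otherwise |
| neutral | $B+5$ | $B+3+k/K$ |
| trap $j\in\{1,\dots,K\}$ | $B/4$ | $(1+4\gamma)B$ if $k=j$; $k/K$ otherwise |
| start | $0.9B-\eta\langle\sigma,z^{n,N}\rangle+\theta_s$ | $0.9B+4N+\theta_s$ |

The rationals $\theta_s\in[0,1]$ are chosen to make the entries of the last row distinct. All entries lie in $[1/K,1.2B]$. Those of the start query lie in $[0.85B,0.95B]$, and those of the probes and the neutral query lie in $[(1-\gamma)B,(1+\gamma)B]$.

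Let $b_s=b$ for a twin and $b_s=1$ for a decoy. Define
$$\mu_{s^*,x}=M+\mathbb 1\{x\text{ is a trap}\},\qquad\mu_{s,x}=\mu_{s^*,x}+b_s\sqrt{2\lambda a_{xs}},$$
where $\lambda$ is a multiple of all denominators. This gives (i), and $A_{xs}=\lambda a_{xs}$.

Since $\ell_s(x)=\mu_{s,x}^2+1$, a trap has regret $\Delta=2M+1$ and every other query has regret zero. Information gains do not depend on $M$, and $\Lambda\to1$ as $M\to\infty$. We may therefore take $\Lambda$ as close to 1 as needed, which gives (ii). The neutral row and any twin column show that
$$\lambda B\le\Gamma\le(1+\gamma)\lambda B.\tag{5}$$

### B.3 The Agent Executes the Machine

Fix a $\Lambda$-greedy policy, and put $\nu_t=(N+t)^{11/20}$.

**Step 1: two good events.** By (4), $L_s(t)/\lambda-\sum_{i\le t}a_{x_is}$ is a martingale started at zero. Its increments are conditionally Gaussian with variance $2a_{x_ts}/\lambda\le1$. Hence
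$$\Big|L_s(t)/\lambda-\sum_{i\le t}a_{x_is}\Big|\le\nu_t\quad\text{for all }s,t,\tag{6}$$
except with probability at most $2m\sum_{j>N}\exp(-j^{1/10}/2)$.

Call $t\ge1$ a *tie* if $|L_s(t)-L_{s'}(t)|\le\log(K/\gamma)$ for two distinct decoys, or for the two twins of some pattern. Under every query, the means of such a pair differ by at least $c\sqrt\lambda$, where $c>0$ does not depend on $\lambda$. Given the past and $x_t$, the difference $L_s(t)-L_{s'}(t)$ is therefore Gaussian with standard deviation at least $c\sqrt\lambda$. For large $\lambda$, a tie has conditional probability at most $p/2$. By Azuma's inequality,
$$\#\{\text{ties up to time }t\}\le pt+N\quad\text{for all }t,\tag{7}$$
except with probability at most $\sum_{t\ge1}\exp(-p^2t/8-pN/2)$.

For large $N$, the two failure probabilities sum to at most $\varepsilon$. The rest of the proof is deterministic, given (6) and (7).

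**Step 2: the first three rounds.** Under the start query, all $m+1$ means are distinct, with gaps proportional to $\sqrt\lambda$. By Fano's inequality, its initial information tends to $\log(m+1)$ as $\lambda\to\infty$.

Every other query gives two hypotheses the same mean. For a probe $(\sigma',b')$, take two twins with $b=1$ whose patterns differ only in the dummy coordinate and are not $\sigma'$. The initial information of such a query is at most $\log(m+1)-2\log2/(m+1)$. So the first query is the start query, provided $\lambda$ is large and $\Lambda$ is close to 1.

For large $N$ we have $\nu_t\le N+t/K$. Since all entries are at least $1/K$, (6) gives $L_s(t)\ge0.8\lambda B$, and hence $w_t\le me^{-0.8\lambda B}$, for all $t\ge1$.

Say that the decoys are *remote* at time $t$ if $L_k(t)\ge\min_sL_s(t)+\lambda$ for every decoy $k$. We claim that
$$\text{if the decoys are remote at time }t\ge1,\text{ then }x_{t+1}\text{ is not a trap.}\tag{8}$$
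Indeed, their total weight under $u_t$ is at most $Ke^{-\lambda}\le1/100$. By Lemma A.1, a trap then has information at most $0.27\lambda Bw_t$. For the neutral query, add independent Gaussian noise of variance 2 to the outcome. This cannot increase the information, and it divides each $A_{xs}$ by 3. Lemma A.1 thus gives
$$I_t(\text{neutral})\ge\lambda Bw_t/3-w_t^2e^{0.7\lambda B}\ge0.3\lambda Bw_t.$$
Taking $\Lambda\le1.1$ proves (8).

At times 1 and 2 in turn, compare a decoy $k$ with a twin $s$ of pattern $\operatorname{sgn}z^{n,N}$, where $\operatorname{sgn}0=1$. This gives $(L_k-L_s)/\lambda\ge4N-O(\nu_2)\ge1$. By (8), rounds 2 and 3 are not traps.

It follows that $w_t\le me^{-2.5\lambda B}$ for all $t\ge3$, so the error term in Lemma A.1 is at most $w_t$. Put $J_t(x)=\sum_su_t(s)a_{xs}$. If $\Lambda-1\le1/(5B)$, greediness gives
$$J_t(x_{t+1})\ge\max_xJ_t(x)-\tfrac12\qquad(t\ge3).\tag{9}$$
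In particular, the start query is never used after round 3.

**Step 3: the twin advantage cancels.** Let $\kappa\in\{1,2,3\}$ be the number of start queries, and put $\Omega=(3-0.1\kappa)B$. Among rounds $4,\dots,t$, define the following quantities:

- $\tau$ is the number of probes, and $\tau_{\rm work}$ is the number of non-halting probes;
- $\tau_{\rm neu}$ and $\tau_{\rm trap}$ are the numbers of neutral queries and traps;
- $Q_\sigma$ is the number of probes $(\sigma,+1)$ minus the number of probes $(\sigma,-1)$;
- $z$ is $z^{n,\kappa N}=\kappa z^{n,N}$ plus the sum of $v_{\sigma'}$ over the probes $(\sigma',b')$ used.

By (6),
$$L_{(\sigma,b)}/\lambda=\Omega+B\tau+(B+5)\tau_{\rm neu}+\tfrac B4\tau_{\rm trap}-\eta\langle\sigma,z\rangle+DbQ_\sigma+O(\nu_t).\tag{10}$$
Write $V_t(\sigma,b)=u_t(\sigma,b)-u_t(\sigma,-b)$. The table gives
$$DV_t(\sigma,b)-8\le J_t(\text{probe }(\sigma,b))-J_t(\text{neutral})\le DV_t(\sigma,b)-1.\tag{11}$$

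Suppose the probe $(\sigma,b)$ is chosen in round $t+1\ge4$. By (9) and (11), $V_t(\sigma,b)\ge1/(2D)$. Therefore
$$L_{(\sigma,b)}<L_{(\sigma,-b)}\qquad\text{and}\qquad L_{(\sigma,b)}\le\min_sL_s+\log(2D).\tag{12}$$
The first inequality and (10) give $bQ_\sigma\le O(\nu_t)$. This probe is the only query that increases $bQ_\sigma$, and it does so by one. Since $\nu_t$ increases, $|Q_\sigma|=O(\nu_t)$ at all times. We may therefore absorb $DbQ_\sigma$ into the error term of (10).

**Step 4: the probes form a run.** Let $\bar L$ be the average of $L_k$ over the decoys. The average decoy entry of a trap is at most $1.2B/K+1\le B/4-1$. Hence
$$\bar L/\lambda\le\Omega+12N+(B-2)\tau+4\tau_{\rm work}+(B+4)\tau_{\rm neu}+(\tfrac B4-1)\tau_{\rm trap}+O(\nu_t).$$
Also $\eta\|z\|_1\le3Z+\tau$. Subtracting from (10) shows that every twin satisfies
$$(L_{(\sigma,b)}-\bar L)/\lambda\ge t-4\tau_{\rm work}-12N-3Z-O(\nu_t).\tag{13}$$

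Suppose again that the probe $(\sigma,b)$ is chosen in round $t+1\ge4$. By (12), the left side of (13) is at most a constant. For large $N$, the error term is at most $(N+t)/2$, and so
$$N+t=O\big(2^n(N+\tau_{\rm work})\big).\tag{14}$$
Now use (10) and (12) to compare $(\sigma,b)$ with a twin of pattern $\operatorname{sgn}z$. For $N$ large in terms of $n$,
$$\|z\|_1-\langle\sigma,z\rangle=O(\nu_t)=O\big(2^n(N+\tau)^{11/20}\big)\le(\kappa N+\tau)^{3/5}.$$
The left side is twice the total absolute value of the coordinates on which $\sigma$ has the wrong sign. So the patterns of the probes used from round 4 on form a run from $z^{n,\kappa N}$, and Lemma B.1 applies to them.

**Step 5: the machine does not halt.** We show by induction on $t\ge3$ that the decoys are remote as long as the run has used no halting pattern. Suppose they were remote at times $3,\dots,t-1$. Then $\tau_{\rm trap}=0$ by (8).

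At each of those times, the most probable rival was a twin $(\sigma,b)$, with weight at least $1/m$. Unless the time was a tie, its partner had at most half that weight, so $DV(\sigma,b)\ge9$. By (9) and (11), the neutral query was then not chosen. Thus (7) gives $\tau_{\rm neu}\le pt+N$.

For $\sigma=\operatorname{sgn}z$ and any decoy $k$, we obtain
$$(L_k-L_{(\sigma,1)})/\lambda\ge4N+\tau-2\tau_{\rm neu}-O(\nu_t)\ge N+t/2-O(\nu_t)\ge1.$$
Here we used $\tau=t-3-\tau_{\rm neu}$ and $p\le1/6$. This completes the induction.

If $U$ does not halt, Lemma B.1 shows that the induction continues forever. No trap is ever chosen, so $R_T=0$. Every query after round 3 has all its entries at least $(1-\gamma)B$. By (5) and (6),
$$\underline\rho\ge(1-\gamma)\lambda B\ge(1-\varepsilon)\Gamma.$$

**Step 6: the machine halts.** By Lemma B.1, $\tau_{\rm work}$ is bounded. Hence only finitely many probes are chosen, by (14), and the weight of every twin under $u_t$ tends to zero, by (13).

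Consider a sufficiently late time that is not a tie. Every other decoy has at most $\gamma/K$ times the weight of the most probable decoy, which therefore has weight at least $1/(1+2\gamma)$. Its trap satisfies
$$J_t\ge\frac{1+4\gamma}{1+2\gamma}B\ge(1+\gamma)B>J_t(\text{neutral})+\tfrac12.$$
By (9), the next query is a trap. By (7), traps thus have lower frequency at least $1-p$, and $\liminf R_T/T\ge(1-\varepsilon)\Delta$.

Finally, $\min_sL_s\le\bar L$. Using $\gamma B\ge K$, $m\le(1+\gamma)K$ and (5), we conclude that
$$\overline\rho\le\lambda\Big(\frac{(1+4\gamma)B}{K}+1+p(B+4)\Big)\le\frac{(1+7\gamma)\lambda B}{K}\le\frac{(1+\varepsilon)\Gamma}{m}.\qquad∎$$

## C Proof of Proposition 7.1

Rule (1) gives $\max_xI_t(x)\le I_t(x_{t+1})+(\ell_+-\ell_-)/\beta_{t+1}$. Lemma A.2 therefore shows that $w_t\to0$.

Let $x^*$ be an optimal query, and let $x$ have one-step regret $\Delta_x>0$. For large $t$ we have $\bar\ell_t(x)-\bar\ell_t(x^*)\ge\Delta_x/2$. By (1) and Lemma A.1, choosing $x$ then requires
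$$\beta_{t+1}\sum_{s\ne s^*}q_t(s)A_{xs}\ge\Delta_x/2.$$
So some rival $s$ with $A_{xs}>0$ satisfies $L_s(t)\le\log\beta_{t+1}+O(1)$.

By (4), $\exp(G_s(t)/4-L_s(t)/2)$ is a nonnegative martingale, so it is almost surely bounded. Hence $G_s(t)\le2L_s(t)+C$ for all $s$ and $t$, with an almost surely finite $C$. If $x$ has been used $k$ times by time $t$, then $G_s(t)\ge kA_{xs}$. Applying these bounds at the last use of $x$ up to time $T$ shows that $x$ is used $O(\log\beta_T)$ times. Summing over the suboptimal queries proves the claim. ∎
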